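# An Algorithm for Solving Linear Programming Problems in Õ(nL) Operations

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper presents a deterministic algorithm that exactly solves linear programs with integer data, $n$ variables and $m\le n$ equality constraints in $nL\,(\log L)^{O(1)}$ arithmetic operations. Here $L$ is the length of the input, zero entries included. The operations are addition, subtraction, multiplication, division with remainder and comparison of integers with $O(L)$ bits. When the entries have $O(\log n)$ bits, the count is $mn$ up to logarithmic factors, which matches a lower bound for $n\ge 2m$. The algorithm follows the central path by long steps, works with the leading digits of the rescaled data, and stores each row of a matrix in a few integers by Chinese remaindering. It does not use fast matrix multiplication.

## 1 Introduction

Karmarkar [12] solved linear programs in $O(n^{3.5}L)$ arithmetic operations on numbers of $O(L)$ bits. Renegar [19] reduced the number of iterations to $O(\sqrt n\,L)$ by following the central path. Gonzaga [9] and Vaidya [24] independently combined path following with partial updates and reached $O(n^3L)$ operations at the same precision. This result, Theorem 5.3 of [9], is the one we improve.

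Later progress came mainly from fast matrix multiplication. Vaidya [23] obtained $O(n^{2.5}L)$. Cohen, Lee and Song [6], van den Brand [2], and Jiang, Song, Weinstein and Zhang [11] brought the cost per digit of accuracy close to that of one matrix product. Jiang, Kyng and Zöcklein [10] closed the remaining gap with a randomized method that needs $n^{\omega+o(1)}$ operations per digit, where $\omega$ is the exponent of matrix multiplication. The preprint [17] gives $\omega\le 9/4$. For problems with few constraints, the randomized method of [3] needs $mn+m^{2.5}$ operations per digit, up to logarithmic factors.

An exact solution requires $O(L)$ digits. For dense problems with $m$ proportional to $n$, these results therefore give at best $n^{\omega+o(1)}L$, and even $\omega=2$ would leave $n^2L$.

A different line of work removes $L$ from the count. Building on a 2026 algorithm of OpenAI, Li, Tang and Fang [15] obtain $O(n^{50})$ operations in our notation, on operands of polynomial length. That count is below ours only when $L$ exceeds roughly $n^{49}$.

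Our algorithm takes $\tilde O(nL)$ operations on integers of $O(L)$ bits, where $\tilde O$ hides a fixed power of $\log L$. Each halving of the duality gap costs $\tilde O(n)$ operations on average, although the constraint matrix has $mn$ entries.

**What the count measures:** An operation on numbers of $O(L)$ bits costs one unit, as in [9]. Classical methods use those bits to hold one very accurate number. We show that most of the work needs little accuracy, and use the bits to hold many short numbers. The result thus depends on integer data and exact remainders. It is not a bound for arbitrary real data or for machine words of fixed size. The limit on operand length is essential: without it, unit-cost arithmetic with integer division solves every problem in PSPACE in polynomial time [1].

**Sources of the ideas:** From [10] we take the reduction of a long step to a fixed point equation, the use of a 1-norm bound on its solution, and the use of mirror descent with cocoercivity. Their iteration is randomized. We perturb the equation by an entropy term and solve it deterministically, in a wide neighborhood of the kind introduced in [14]. Our delayed updates are related to the partial updates of [9, 12] and to error feedback [22].

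The recursion on leading digits is modelled on the fast Euclidean algorithm of Lehmer, Knuth and Schönhage [20]. Scaling by powers of two appears in [5], limited-precision solvers in [8], and termination by projection in [25]. Residues modulo different primes serve as parallel slots in homomorphic encryption [4]. It is known that long integers allow a matrix product in $O(n^2)$ operations [16]. Lemma 2.2 goes below that count by never unpacking the factors or the result.

### 1.1 The problem

We study
$$\text{minimize } c'x\quad\text{subject to}\quad Ax=b,\ x\ge0, \tag{1}$$
where $A$ is $m\times n$, $1\le m\le n$, and the data are integers. Nothing is assumed about rank, feasibility or boundedness.

**Size of the data:** The input length $L$ is the sum of $1+\lceil\log_2(1+|a|)\rceil$ over all entries $a$ of $A$, $b$ and $c$. In particular $L\ge mn$.

The algorithm also receives an integer $\ell$, with $m\le\ell\le L$, such that all minors of $A$ and all entries of $b$ and $c$ have absolute value at most $2^\ell$. The choice $\ell=L$ is always valid. If all entries are bounded by $2^\beta$ with $\beta\ge1$ an integer, Hadamard's inequality allows $\ell=\min\{L,\ m(\beta+\lceil\log_2m\rceil)\}$.

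**Operations:** We use a random access machine with integer registers and one input entry per register. Every addition, subtraction, multiplication, division with remainder, comparison and memory access is counted. There are no bitwise instructions. Theorem 5.3 bounds the total by $\tilde O(n\ell+L)$.

### 1.2 Outline of the algorithm

Section 2 develops arithmetic on coded matrices. Section 3 describes a conceptual algorithm, each phase of which solves a nonlinear equation and rescales the problem. Section 4 performs one phase in $\tilde O(n)$ operations using only $O(\log n)$ bits of each entry, and then $k$ phases in $\tilde O(nk)$ operations. Section 5 supplies the starting point and the exact solution.

A prime denotes transposition and $e$ is the vector of ones. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. Scalar functions act on vectors componentwise. Sections 2 to 4 assume $n\ge4$; they will be applied to an enlarged problem for which this holds. All precisions are bounded by a polynomial in $L$.

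## 2 Codes, matrix products, orthogonalization

### 2.1 Codes

Let $q_1<\dots<q_{n+1}$ be the first $n+1$ primes larger than $n+1$. They are $O(n\log n)$ and are found by a sieve. Put $P_j=q_1\cdots q_j$ and $P=P_{n+1}$.

A *code* of a 0-1 row vector $a$ of length $r\le n+1$ is any integer in $[0,P)$ congruent to $a_j$ modulo $q_j$ for all $j\le r$. By Fermat's theorem,
$$\iota_j=(P/q_j)^{q_j-1}\bmod P$$
is a code of the $j$-th unit vector. All these constants cost $\tilde O(n)$ operations.

A *$p$-bit number* consists of a sign and $p$ binary digits in fixed point notation. A *coded matrix* is stored by rows. Each row has one code for its signs and one for each digit position. A digit is read by taking a remainder modulo $q_j$, and is changed by adding or subtracting $\iota_j$ modulo $P$.

We quote three standard facts.

* **(F1)** A fixed multitape Turing machine running for $t$ steps is simulated by a Boolean circuit of $O(t\log t)$ gates, which can be listed in $\tilde O(t)$ steps. This is the oblivious simulation of [18].
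* **(F2)** On integers of $p$ bits, a multitape Turing machine performs multiplication, division and integer square root in time $\tilde O(p)$. The same holds for conversion to and from residues modulo given distinct primes whose product has $O(p)$ bits [7, Chapters 8–10].
* **(F3)** Over a commutative ring, a polynomial of degree at most $d$ can be evaluated at $d$ points in $\tilde O(d)$ ring operations. Interpolation at $0,1,\dots,d$ has the same cost, provided $1,\dots,d$ are invertible and their inverses are given [7, Chapters 8 and 10].

**Lemma 2.1** *(i) Suppose a fixed Turing machine computes a function of at most $t$ bits in time $t$. If the arguments are stored in coded rows, the function can be applied in all columns simultaneously in $\tilde O(t)$ operations, with coded output.*

*(ii) Given a code of a 0-1 vector, $O(\log n)$ operations find its first nonzero position or show that there is none.*

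**Proof:** If $X$ and $Y$ are codes, then $XY\bmod P$ and $(1-X)\bmod P$ are codes of the componentwise conjunction and negation. Evaluate the circuit of (F1) with these operations. An argument common to all columns is supplied through the codes 0 and 1. This proves (i).

The first $j$ components vanish exactly when $P_j$ divides the code, so (ii) follows by bisection. ∎

In particular, entrywise sums, products and roundings of $p$-bit numbers cost $\tilde O(p)$ operations per row.

### 2.2 Matrix products

Call a matrix *thin* if it has at most $m+1$ rows or at most $m+1$ columns. The next lemma moves information between columns without reading the entries one at a time.

**Lemma 2.2** *Consider thin coded matrices with $p$-bit entries and all dimensions at most $r\le n+1$. The transpose of one such matrix, and the exact product of two, can be computed in coded form in $\tilde O(rp)$ operations on integers of $\tilde O(mn)$ bits.*

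**Proof:** It suffices to compute $X'Y$, where $X$ is a thin $r_0\times r_1$ matrix and $Y$ is $r_0\times r_2$. Taking $Y=I$ gives the transpose, and a second application gives an ordinary product.

*First part: 0-1 entries.* Let $X_k$ and $Y_k$ be codes of the $k$-th rows, with $Y_k$ reduced modulo $P_{r_2}$. Choose $E=O(r_2)$ such that $q_1^E>r_0P_{r_2}$. Divide $\{1,\dots,r_1\}$ into at most $1+r_1r_2/(mn)$ groups, each of at most $\lceil mn/r_2\rceil$ indices. For a group $J$, the number $M=\prod_{i\in J}q_i^E$ has $O(mn\log n)$ bits.

The polynomial $g(t)=3t^2-2t^3$ satisfies $1-g(t)=(1-t)^2(1+2t)$. Hence, if $t$ is congruent to 0 or 1 modulo $q^a$, then $g(t)$ is congruent to the same value modulo $q^{2a}$. Apply $g$ to $X_k$ modulo $M$, repeating $\lceil\log_2E\rceil$ times. The result $\hat X_k$ is congruent to the entry $X_{ki}$ modulo $q_i^E$ for every $i\in J$. Compute
$$S=\sum_{k=1}^{r_0}\hat X_kY_k\bmod M,\qquad V_i=S\bmod q_i^E\quad(i\in J).$$
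Since $0\le\sum_kX_{ki}Y_k<q_i^E$, we have the equality of integers $V_i=\sum_kX_{ki}Y_k$. Consequently
$$V_i\equiv(X'Y)_{ij}\pmod{q_j},\qquad j=1,\dots,r_2 .$$
All groups together cost $\tilde O(r_0+r_1+r_0r_1r_2/(mn))$ operations. This is $\tilde O(r)$, because $r_0r_1r_2\le(m+1)r^2$.

It remains to separate the binary digits. The entries of $X'Y$ lie in $\{0,\dots,r_0\}$. The numbers $1,\dots,r_0$ are smaller than every $q_j$, and Euclid's algorithm inverts each of them modulo $P$ in $O(\log n)$ operations. For each of the $O(\log n)$ digit positions, interpolate the polynomial over $\mathbb Z/P$ that sends each of $0,\dots,r_0$ to its digit in that position. Its value at $V_i$ is a code for that digit position of row $i$ of $X'Y$. By (F3), the interpolations and the evaluations at $V_1,\dots,V_{r_1}$ cost $\tilde O(r)$ operations in total.

*Second part: general entries.* Remove the binary points. Take the first primes until their product exceeds $2r\,4^p$. There are $\tilde O(p)$ of them, each with $\tilde O(1)$ bits. By (F2) and Lemma 2.1, all entries can be replaced by their residues in $\tilde O(rp)$ operations.

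Apply the first part once for each prime and each pair of digit positions of the residues. These are $\tilde O(p)$ products of 0-1 matrices. Finally, combine the digit positions and reconstruct each entry from its residues. This is an entrywise computation of time $\tilde O(p)$, so it also costs $\tilde O(rp)$ operations. ∎

Rows can be selected and rearranged directly, and columns after a transposition. Blocks of a thin matrix can therefore be extracted and assembled at the same cost.

### 2.3 Orthogonalization

**Lemma 2.3** *Let $H$ be a coded symmetric matrix of order $r\le m$, with $O(p)$-bit entries and eigenvalues in $[2^{-p},2^p]$, $p\ge1$. A square matrix $R$ with $\tilde O(p)$-bit entries and $\|RHR'-I\|\le2^{-p}$ can be computed in $\tilde O(rp)$ operations.*

**Proof:** For square $R$, the matrices $RHR'$ and $H^{1/2}R'RH^{1/2}$ have the same eigenvalues. Therefore
$$\|RHR'-I\|\le\delta\quad\Longrightarrow\quad\|R'R-H^{-1}\|\le\delta\|H^{-1}\|. \tag{2}$$

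Put $\kappa=2^{p+3}$, $d=\lceil\log_2r\rceil$ and $\delta_j=\kappa^{-5(d+2-j)}$. All roundings below have error at most $\delta_0/\kappa^2$ in norm, and keep symmetric matrices symmetric. We describe a recursion that at level $j\le d$ treats matrices of order at most $2^j$ with error at most $\delta_j$. Its matrices will all have eigenvalues in $[1/\kappa,\kappa]$.

For order one, round $H^{-1/2}$. At level $j+1$, split $H$ into blocks of nearly equal size and write $\delta=\delta_j$. Compute $R_1$ for $H_{11}$, and let $F$ be $H_{21}R_1'R_1$ rounded. By (2), the matrix $E=F-H_{21}H_{11}^{-1}$ has norm at most $2\kappa^2\delta$. Form
$$S=[-F\ \ I]\,H\,[-F\ \ I]'=(H_{22}-H_{21}H_{11}^{-1}H_{12})+EH_{11}E' .$$
The last term has norm at most $4\kappa^5\delta^2\le\delta$. The eigenvalues of $H_{11}$ and of the Schur complement lie between the extreme eigenvalues of $H$. Passing to the rounded $S$ thus widens this interval by at most $2\delta$ at each end. Since $\sum_j2\delta_j<1/\kappa$, the eigenvalues stay in $[1/\kappa,\kappa]$.

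Compute $R_2$ for the rounded $S$, and set
$$R=\begin{bmatrix}R_1&0\\-R_2F&R_2\end{bmatrix}.$$
By (2), $\|R_1\|^2,\|R_2\|^2\le2\kappa$. The diagonal blocks of $RHR'$ are within $2\delta$ of the identity. The lower left block is $-R_2EH_{11}R_1'$, of norm at most $4\kappa^4\delta$. Rounding $R$ adds at most $\delta$, so the error is at most $(3+4\kappa^4)\delta\le\delta_{j+1}$.

All numbers have $\tilde O(p)$ bits. By Lemma 2.2, each of the $d+1$ levels costs $\tilde O(rp)$ operations. ∎

By (2), the lemma also provides approximate inverses.

## 3 The conceptual algorithm

### 3.1 Normalized tableaux

Collect the data of a problem, now allowed to be real, in a *tableau*
$$T=\begin{bmatrix}A&b\\c'&0\end{bmatrix}.$$
Let $\mathcal F(T)$ be the set of pairs $(x,s)$ with $Ax=b$ and $s\in c+\operatorname{range}(A')$. We call $T$ *normalized* if:

* some $(\bar x,\bar s)\in\mathcal F(T)$ satisfies $\bar x\ge e$, $\bar s\ge e$ and $\bar x'\bar s\le8n$;
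* the $m$ singular values of $A$ lie in $[1/2,3]$, and $\|c\|\le9n$.

It follows that $\|\bar x\|,\|\bar s\|\le8n$ and $\|b\|\le24n$. The algorithm does not need to know $(\bar x,\bar s)$.

For a normalized tableau define
$$\Pi=A'(AA')^{-1}A,\qquad Q=I-2\Pi,\qquad v=A'(AA')^{-1}b+(I-\Pi)c .$$
The matrix $Q$ is symmetric and orthogonal. Put
$$w(y)=Q(y-v),\qquad x(y)=y+w(y),\qquad s(y)=y-w(y).$$
Since $x(y)=v+2(I-\Pi)(y-v)$ and $s(y)=v+2\Pi(y-v)$, the map $y\mapsto(x(y),s(y))$ is a bijection from $\mathbb R^n$ onto $\mathcal F(T)$.

### 3.2 The centering equation

Let $\varphi(t)=\sqrt{1+t^2}$ and $\Phi(y)=\varphi(w(y))$. The map $\Phi$ is nonexpansive. The equation $y=\Phi(y)$ describes the central point with all products $x_is_i$ equal to one. We use the perturbed equation
$$y=\Phi(y)+\lambda(\Lambda e-\ln y),\qquad\Lambda=\ln(5n),\quad\lambda=\frac1{10\Lambda}. \tag{3}$$

**Lemma 3.1** *If $T$ is normalized, (3) has a solution $y^*\ge e$ with $\|y^*\|_1\le5n$. The vectors $x^*=x(y^*)$ and $s^*=s(y^*)$ satisfy*
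$$x_i^*s_i^*\ge1,\qquad (x^*)'s^*\le2n,\qquad \frac1{10n}\le x_i^*\le10n .$$

**Proof:** Let $\psi$ be the inverse of $t\mapsto t-\lambda\max\{0,\Lambda-\ln t\}$. This function maps $(0,\infty)$ onto $\mathbb R$ with slope at least one, so $\psi$ is nonexpansive. Let $\bar y=(\bar x+\bar s)/2$. For $0<\gamma<1$ put $w_\gamma(y)=w(\bar y)+\gamma Q(y-\bar y)$. The contraction $y\mapsto\psi(\varphi(w_\gamma(y)))$ has a fixed point $y$.

Write $w=w_\gamma(y)$, $x=y+w$ and $s=y-w$. We have $y_i\ge\varphi(w_i)\ge1$, and hence $0\le y_i-\varphi(w_i)\le\lambda\Lambda=0.1$. Therefore $x,s>0$ and
$$1\le x_is_i=1+y_i^2-\varphi(w_i)^2\le1+0.2\,y_i .$$
Moreover $(x-\bar x)'(s-\bar s)=(1-\gamma^2)\|y-\bar y\|^2\ge0$, which gives
$$2\|y\|_1\le\bar s'x+\bar x's\le x's+\bar x'\bar s\le9n+0.2\|y\|_1 .$$
Thus $\|y\|_1\le5n$ and $x's\le2n$.

Let $y^*$ be an accumulation point as $\gamma\to1$. It solves (3) because $\ln y_i^*\le\Lambda$. The bounds on $x_i^*$ follow from $x_i^*+s_i^*\le10n$ and $x_i^*s_i^*\ge1$. ∎

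### 3.3 A phase

Take a positive diagonal matrix $D$, a nonsingular matrix $R$ and a vector $\pi$. They define new data
$$\hat A=RAD,\qquad\hat b=2Rb,\qquad\hat c=2D(c-A'\pi).$$
The map $(x,s)\mapsto(2D^{-1}x,\,2Ds)$ carries $\mathcal F(T)$ onto $\mathcal F(\hat T)$. In matrix form,
$$\hat T=GT\Delta,\qquad G=\begin{bmatrix}R&0\\-2\pi'&2\end{bmatrix},\qquad\Delta=\begin{bmatrix}D&0\\0&2\end{bmatrix}. \tag{4}$$
We always reset the lower right entry of a tableau to zero. That entry influences no other entry in (4), so these transformations compose by matrix multiplication.

We call $(G,\Delta)$ a *phase* for $T$ if every $D_{ii}$ is a power of two and
$$\tfrac12x_i^*\le D_{ii}\le2x_i^*,\qquad\|RAD^2A'R'-I\|\le\tfrac12,\qquad\|2DA'(\pi-\pi^*)\|\le1, \tag{5}$$
where $\pi^*=(AD^2A')^{-1}AD^2c$.

**Lemma 3.2** *A phase transforms a normalized tableau into a normalized tableau.*

**Proof:** Put $\hat x=2D^{-1}x^*$ and $\hat s=2Ds^*$. Then $\hat x_i\ge1$, $\hat s_i\ge x_i^*s_i^*\ge1$ and $\hat x'\hat s\le8n$. The second condition in (5) bounds the singular values of $\hat A$.

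The vector $2D(c-A'\pi^*)$ is the shortest one in $\hat c+\operatorname{range}(\hat A')$. This set contains $\hat s$, so $\|\hat c\|\le8n+1\le 9n$. ∎

**Algorithm 3.3** *Conceptual: given a normalized tableau $T$ and an integer $k$.*

> Repeat $k$ times:
> 1. Solve (3) and choose $D,R,\pi$ satisfying (5).
> 2. Set $T:=GT\Delta$.

Suppose the variables of the tableau are $x_i/\alpha_i$ and $\alpha_is_i/\mu$, where $(x,s)$ are the original variables. A phase preserves this form, replacing
$$\alpha_i\ \text{ by }\ \alpha_iD_{ii}/2,\qquad\mu\ \text{ by }\ \mu/4. \tag{6}$$
In the original variables the pair $(\bar x,\bar s)$ has duality gap at most $8n\mu$. Each phase divides this bound by four.

## 4 The implementable algorithm

**Solving the centering equation:** We update $u=\ln y$ in every iteration, but evaluate $\Phi$ at a delayed copy $z$ of $y$. Changing one component of $z$ requires only one row of $Q$. Set
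$$U=15n\Lambda,\qquad\sigma=\frac1{U(400n)^2}.$$
Let $\eta$ be a power of two in $[1/(200U),\,1/(48U)]$. Let $K$ be an integer between $\frac2{\eta\lambda}\ln\frac{5n\Lambda}\sigma$ and twice this number, so that $K=O(n\log^3n)$. Put $\zeta=\sigma/K$.

**Algorithm 4.1** *Centering.*

> Set $u:=0$, $z:=e$, and $a_i:=0$, $\rho_i:=2$ for all $i$.
>
> Repeat $K$ times:
> 1. Compute a vector $f$ within distance $\zeta$ of $z-\Phi(z)+\lambda(u-\Lambda e)$.
> 2. Set $u:=u-\eta f$, and increase every age $a_i$ by one.
> 3. *Refresh* each $i$ with $|u_i-\ln z_i|>1/2$ or $\eta a_i\rho_i\ge1/16$. That is, set $z_i:=\exp u_i$ and $a_i:=0$, and choose $\rho_i\in[z_i+1,z_i+2]$.

Let $u^t,z^t$ be the values after $t$ iterations, let $f^t$ be the vector computed from them, and put $y^t=\exp u^t$. Step 3 ensures $y^t/2\le z^t\le2y^t$.

**Theorem 4.2** *For a normalized tableau, Algorithm 4.1 keeps $u^t\ge-e$ and $\|y^t\|_1\le U$. It makes $O(K)$ refreshes and ends with $\|y^K-y^*\|\le1/(200n)$.*

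**Proof:** Put $u^*=\ln y^*$ and
$$V^t=\sum_i\Big(y_i^*\ln\frac{y_i^*}{y_i^t}-y_i^*+y_i^t\Big)\ge0 .$$
Then $V^0\le5n\Lambda$. The inequality $\ln\tau\le\tau/2+\ln2-1$ gives $\|y^t\|_1\le2V^t+7n$. We prove by induction that
$$u^t\ge-e,\qquad V^t\le5n\Lambda+1. \tag{7}$$
The second inequality implies $\|y^t\|_1\le U$.

*One iteration.* Assume (7) at $t$ and omit the superscript. Let $r=(z-\Phi(z))-(y^*-\Phi(y^*))$. By (3),
$$f=r+\lambda(u-u^*)+\xi,\qquad\|\xi\|\le\zeta .$$
We have $\|r\|\le2\|z-y^*\|\le6U$ and $|u_i-u_i^*|\le1+\ln U\le U$. Hence $|\eta f_i|\le8\eta U\le1/6$.

If $u_i\le-1/2$, then $z_i\le1\le\Phi_i(z)$ and $f_i\le-0.1+\zeta<0$, so $u_i$ increases. Otherwise its new value exceeds $-2/3$. Thus $u^{t+1}\ge-e$.

Since $\Phi$ is nonexpansive, $\|z-y^*-r\|\le\|z-y^*\|$, which means $r'(z-y^*)\ge\frac12\|r\|^2$. It follows that
$$r'(y-y^*)\ge\tfrac14\|r\|^2-\|y-z\|^2 .$$
Let $J=(u-u^*)'(y-y^*)$. It is the sum of $V$ and the same divergence with its arguments exchanged, so $J\ge V$. Also $J\ge\frac13\|u-u^*\|^2$, because $y_i,y_i^*\ge1/3$. Therefore $\|f\|^2\le3\|r\|^2+9\lambda^2J+3\zeta^2$. Using $\|y-y^*\|\le2U$ and $\lambda-\frac34\lambda^2\ge\frac\lambda2$, we obtain
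$$f'(y-y^*)\ge\tfrac1{12}\|f\|^2+\tfrac\lambda2V-\|y-z\|^2-3\zeta U .$$
From $\exp(-\tau)\le1-\tau+\tau^2$ for $|\tau|\le1$,
$$V^{t+1}-V^t\le-\eta f'(y-y^*)+\eta^2U\|f\|^2 .$$
Since $\eta U\le1/48$, every $\gamma\in[1-\eta\lambda/2,\,1]$ satisfies
$$V^{t+1}\le\gamma V^t-\tfrac\eta{16}\|f^t\|^2+\eta\|y^t-z^t\|^2+\zeta. \tag{8}$$

*The delay.* Assume (7) for all $t<t_1$. For each component $i$, divide $0,\dots,t_1-1$ into intervals beginning at time 0 and at its refreshes. On an interval $t_0,\dots,t_0+a$ we have $z_i=y_i^{t_0}$ and $\eta a(z_i+1)<1/16$. For $t$ in this interval,
$$|y_i^t-z_i|\le2z_i|u_i^t-u_i^{t_0}|\le2z_i\eta\sum_{\tau=t_0}^{t-1}|f_i^\tau| .$$
Squaring, applying the Cauchy–Schwarz inequality and summing over the interval gives
$$\sum_t(y_i^t-z_i)^2\le4(z_i\eta a)^2\sum_t(f_i^t)^2\le\tfrac1{64}\sum_t(f_i^t)^2 .$$
The weights $\gamma^{t_1-1-t}$ vary on the interval by a factor of at most $\exp(\eta\lambda a)\le2$. With these weights inserted, the inequality therefore holds with $1/32$ in place of $1/64$. Multiply (8) by the weights and add:
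$$V^{t_1}+\frac\eta{32}\sum_{t<t_1}\gamma^{t_1-1-t}\|f^t\|^2\le\gamma^{t_1}V^0+\sigma. \tag{9}$$
Taking $\gamma=1$ completes the induction.

*Convergence.* Taking $\gamma=1-\eta\lambda/2$ gives $V^K\le2\sigma$. The quantity $V^K$ is the Bregman divergence of $\sum y_i\ln y_i$, whose Hessian is at least $I/U$ on $(0,U]^n$. Hence $\|y^K-y^*\|^2\le2UV^K\le(200n)^{-2}$.

*Refreshes.* If a refresh of $i$ meets the age test, the sum of $\eta(2y_i^t+2)$ over the preceding interval is at least $1/16$. There are at most $16K\eta(2U+2n)\le K$ such refreshes.

Any other refresh ends an interval of fewer than $1/(16\eta)$ iterations on which $\eta\sum|f_i^t|>1/2$. By Cauchy–Schwarz, $\eta\sum(f_i^t)^2>4$ on that interval. By (9) with $\gamma=1$, there are at most $8(5n\Lambda+1)$ of these. ∎

**A phase from truncated data:** A normalized tableau is well conditioned, so its leading digits suffice to find a phase.

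**Lemma 4.3** *There is a positive integer $h=\Theta(\log n)$ with the following property. Let $T$ be normalized, and let $\tilde T$ be a coded tableau with $O(h)$-bit entries and $\|\tilde T-T\|_F\le2^{-h}$. From $\tilde T$ one can compute, in $\tilde O(n)$ operations:*

* *a vector $\tilde y$ with $O(h)$-bit entries and $\|\tilde y-y^*\|\le1/(100n)$;*
* *a phase $(G,\Delta)$ for $T$, with entries that are multiples of $2^{-h}$ and with $\|G\|,\|\Delta\|\le2^h$.*

**Proof:** Consider any diagonal $D$ with entries in $[1/(20n),20n]$. The quantities $Q$, $v$, $\pi^*$ and $AD^2A'$ are fixed sums of products of
$$A,\ A',\ b,\ c,\ D,\ (AA')^{-1},\ (AD^2A')^{-1},$$
all of norm $n^{O(1)}$. We also have the identity $\tilde H^{-1}-H^{-1}=\tilde H^{-1}(H-\tilde H)H^{-1}$. Errors of size $\delta$ in the data and in the computed inverses therefore change these quantities by $n^{O(1)}\delta$, once $\delta$ is below a fixed negative power of $n$. Any prescribed accuracy $n^{-O(1)}$ is thus available when $h$ is a large enough multiple of $\log n$. The products can be arranged to have thin factors, so Section 2 computes these quantities in $\tilde O(n)$ operations.

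Compute approximations $\tilde Q$ and $\tilde v$, with $\tilde Q$ symmetric, and run Algorithm 4.1. Store the following as coded rows: $u$, $\ln z$, the ages, $\rho$, a rounded copy $\tilde z$ of $z$, and
$$\tilde w=\tilde Q(\tilde z-\tilde v).$$
Round each $f$ to a fixed grid of mesh $n^{-O(1)}$. Then $u$, $\ln z$ and $\tilde w$ are maintained exactly with $O(\log n)$ bits, and no errors accumulate in them. The induction in Theorem 4.2 gives $\|z\|\le2U$ before each evaluation of $f$, so $O(\log n)$ bits achieve the tolerance $\zeta$.

Apart from the update of $\tilde w$, an iteration is an entrywise computation taking time polynomial in $\log n$. By Lemma 2.1(i) it costs $\tilde O(1)$ operations. Lemma 2.1(ii) lists the refreshed indices one at a time. For each index $i$, read the change in $\tilde z_i$ and add that multiple of row $i$ of $\tilde Q$ to $\tilde w$, again at cost $\tilde O(1)$. The initial $\tilde w$ takes $n$ such additions. By Theorem 4.2 the total is $\tilde O(n)$.

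Round $y^K$ to obtain $\tilde y$. Then $\|x(\tilde y)-x^*\|\le1/(50n)$, and we can compute $\tilde x$ with $|\tilde x_i-x_i^*|\le1/(40n)\le x_i^*/4$. Let $D_{ii}$ be the power of two in $[2\tilde x_i/3,\,4\tilde x_i/3)$. It satisfies the first condition in (5).

Finally, compute $R$ by Lemma 2.3 and approximate $\pi^*$. Both have norm $n^{O(1)}$, and rounding them to a grid of mesh $n^{-O(1)}$ is accurate enough for (5). These two exponents do not depend on $h$, so a large enough $h$ gives the stated bounds. ∎

**Many phases:** Updating the exact tableau after every phase would make the cost quadratic in the number of phases. Instead, a block of $k$ phases receives only $O(hk)$ bits of each entry. Put $\epsilon_k=2^{-4hk}$.

**Algorithm 4.4** *Follow$(\tilde T,k)$: given a power of two $k$.*

> 1. If $k=1$, return the pair $(G,\Delta)$ of Lemma 4.3.
> 2. $(G_1,\Delta_1):=$ Follow$(\operatorname{round}(\tilde T),\,k/2)$.
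> 3. $(G_2,\Delta_2):=$ Follow$(\operatorname{round}(G_1\tilde T\Delta_1),\,k/2)$.
> 4. Return $(G_2G_1,\ \Delta_1\Delta_2)$.

The products are exact. Each rounding keeps $2hk+O(\log n)$ fractional digits, enough for a Frobenius error of at most $\epsilon_{k/2}/2$.

**Theorem 4.5** *Let $T$ be normalized, and let $\tilde T$ be coded, with $O(hk)$-bit entries and $\|\tilde T-T\|_F\le\epsilon_k$. Algorithm 4.4 returns the composition $(G,\Delta)$ of $k$ successive phases starting from $T$, in $\tilde O(nk)$ operations. The entries of $G$ and $\Delta$ are multiples of $2^{-hk}$, and $\|G\|,\|\Delta\|\le2^{hk}$.*

**Proof:** The case $k=1$ is Lemma 4.3. For $k>1$, the first call receives $T$ with error at most $\epsilon_k+\epsilon_{k/2}/2\le\epsilon_{k/2}$. By induction and Lemma 3.2, the exact tableau $G_1T\Delta_1$ is normalized, and
$$\|G_1(\tilde T-T)\Delta_1\|_F\le2^{hk}\epsilon_k\le\epsilon_{k/2}/2 .$$
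The second call therefore receives $G_1T\Delta_1$ with error at most $\epsilon_{k/2}$. The claims on $(G,\Delta)$ follow by induction.

Outside the two calls, all entries have $O(hk)$ bits. A diagonal matrix is stored as one coded row and is applied entrywise. By Lemmas 2.1 and 2.2, this work costs $\tilde O(nk)$ operations. Each of the $1+\log_2k$ levels of the recursion thus costs $\tilde O(nk)$. ∎

## 5 Complexity of the algorithm

We return to the integer problem (1). Put $\Gamma=8^\ell$ and consider
$$\begin{array}{ll}\text{minimize}&c'x+\Gamma e'(x^++x^-)\\ \text{subject to}&Ax+x^+-x^-=b,\\&e'x+x_0=(n+1)\Gamma,\\&x,\ x^+,\ x^-,\ x_0\ge0.\end{array} \tag{10}$$
Its constraint matrix $\bar A$ has full row rank $m+1$ and $\bar n=n+2m+1$ columns. Denote its right-hand side by $\bar b$. Sections 2 to 4 are applied with these dimensions.

**Lemma 5.1** *(i) Problem (10) has a normalized tableau in variables $x_i/\alpha_i$ and $\alpha_is_i/\mu_0$, where the $\alpha_i$ and $\mu_0$ are powers of two between $1$ and $2^{O(\ell+\log n)}$. Its entries have $O(\ell+\log n)$ bits, and it can be coded in $\tilde O(n\ell+L)$ operations.*

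*(ii) Take an optimal solution of (10) with maximal support. Problem (1) has an optimal solution if and only if this solution has $x^+=x^-=0$ and $x_0>0$. In that case its part $x$ solves (1).*

**Proof:** (i) Let $Z$ be the least power of two with $Z\ge2n2^\ell$, and put $\mu_0=Z\Gamma^2$. Take $\alpha_i=\Gamma$ for the variables $x,x_0$, and $\alpha_i=Z\Gamma$ for $x^\pm$.

Set $x=\Gamma e$ and $x_0=\Gamma$. Let $x^+$ and $x^-$ be $Z\Gamma e$ plus, respectively, the positive and negative parts of $b-\Gamma Ae$. This point is feasible, and its scaled components lie in $[1,2]$.

Give the last constraint the dual multiplier $-2Z\Gamma$ and the others zero. The scaled slacks then lie in $[1,3]$, so the scaled gap is at most $6\bar n$. Use these slacks as the cost row of the tableau.

The scaled constraint matrix can be taken as
$$\begin{bmatrix}A/Z&I&-I&0\\\theta e'&0&0&\theta\end{bmatrix},$$
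where $\theta$ is a power of two with $1\le\theta\sqrt{n+1}\le2$. Without the block $A/Z$, the rows are orthogonal and have norms in $[1,2]$. Since $\|A/Z\|\le1/2$, the tableau is normalized.

To code it, start from zero codes and add one $\iota_j$ for each nonzero digit or negative sign. The block $A/Z$ contributes $O(L)$ operations and the rest $\tilde O(n\ell)$.

(ii) Problem (10) has optimal solutions, because (i) gives primal and dual feasible points. Suppose (1) has an optimal solution. Discarding dependent rows and applying Cramer's rule, we find primal and dual optimal solutions with entries bounded in absolute value by $m4^\ell<\Gamma$. They extend to a complementary pair for (10) with $x_0>0$, last multiplier zero, and positive dual slacks for $x^\pm$. Hence all optimal solutions of (10) have $x^\pm=0$, and those of maximal support have $x_0>0$.

Conversely, if an optimal solution has $x^\pm=0$ and $x_0>0$, then $x$ is a local, and therefore global, minimizer of (1). ∎

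**Lemma 5.2** *Given the coded tableau of Lemma 5.1, an exact optimal solution of (10) with maximal support can be found in $\tilde O(n\ell)$ operations.*

**Proof:** In this proof $x$ denotes the whole vector of variables of (10). The minors of $\bar A$ are bounded by $(m+1)2^\ell$, and there are at most $(2\bar n)^{m+1}$ of each order. We can therefore fix a power of two $\Omega\ge\max\{20\bar n,\mu_0\}$, with $\log\Omega=O(\ell\log\bar n)$, that bounds the sum of the squared minors of each order.

Let $k$ be the least power of two with $4^k\ge\Omega^{11}$. Run Algorithm 4.4 and form the final tableau exactly. This costs $\tilde O(nk)=\tilde O(n\ell)$ operations. By (6), the final scale factors $\alpha_i$ and $\mu$ are known powers of two with $\tilde O(\ell)$ bits, and $\mu\le\Omega^{-10}$.

*The support.* The final tableau is normalized. Hence (10) has a feasible primal-dual pair with $x_i\ge\alpha_i$, $s_i\ge\mu/\alpha_i$ and $x's\le\Omega\mu$. Every optimal pair $(x^\circ,s^\circ)$ satisfies $(x-x^\circ)'(s-s^\circ)=0$, so
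$$s'x^\circ+x's^\circ=x's\le\Omega\mu. \tag{11}$$
In particular, both optimal faces are bounded.

Let $B$ be the maximal support of a primal optimal solution. If $i\in B$, some optimal vertex has $x_i^\circ>0$, and then $x_i^\circ\ge1/\Omega$ by Cramer's rule. If $i\notin B$, strict complementarity [21, Section 7.9] gives in the same way a dual optimal vertex with $s_i^\circ\ge1/\Omega$. By (11),
$$\alpha_i\ge\Omega^{-2}\quad(i\in B),\qquad\alpha_i\le\Omega^2\mu\le\Omega^{-8}\quad(i\notin B).$$
These inequalities identify $B$.

*A point of the optimal face.* Apply Lemma 4.3 to a rounding of the final tableau. Using the exact $Q$ and $v$ of that tableau, define $x^1_i=\alpha_i\,x(\tilde y)_i$. The components of $x(\tilde y)$ lie in $[1/(20\bar n),20\bar n]$. Therefore $\bar Ax^1=\bar b$, with $x_i^1\ge\Omega^{-3}$ on $B$ and $0<x_i^1\le\Omega^3\mu$ outside $B$.

Using Lemmas 2.2 and 2.3 with precision $\tilde O(\ell)$, compute a vector $\tilde x_B$ whose entries are multiples of $\mu$ within $\mu$ of those of $x_B^1$. Let $C$ consist of the columns of $\bar A$ in $B$, and put $g=\bar b-C\tilde x_B$. Then $\|g\|\le\Omega^5\mu$. Also $g\in\operatorname{range}(C)$, because optimal solutions are supported in $B$.

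Let $r$ be the rank of $C$, and let $S_j$ be the $j$-th elementary symmetric function of the eigenvalues of $CC'$. By the Cauchy–Binet formula, $S_0,\dots,S_r$ are integers in $[1,\Omega]$. The reciprocals of the nonzero eigenvalues add up to $S_{r-1}/S_r\le\Omega$, so the pseudoinverse satisfies $\|C^\dagger\|\le\Omega^{1/2}$. It follows that
$$x_B^\circ=\tilde x_B+C^\dagger g$$
is positive and solves $Cx_B^\circ=\bar b$. Extended by zeros, it is feasible and complementary to the dual optimal solutions. It is thus optimal, with support $B$.

*Exact values.* By the Cayley–Hamilton theorem, the inverse of $CC'$ on its range is an integer polynomial in $CC'$ divided by $S_r$. The entries of $x_B^\circ$ therefore have denominators at most $\Omega/\mu$. The singular value decomposition gives
$$\|C'(CC'+\mu^3I)^{-1}g-C^\dagger g\|\le\mu^3\Omega^{3/2}.$$
Lemmas 2.2 and 2.3, again with precision $\tilde O(\ell)$, now yield $x_B^\circ$ with error less than $\mu^2/(2\Omega^2)$. At most one fraction with denominator at most $\Omega/\mu$ is that close to a given number, and it is a convergent of the continued fraction of that number [21, Section 6.1]. Reading one component and running Euclid's algorithm on it takes $\tilde O(\ell)$ operations. The total is $\tilde O(n\ell)$. ∎

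**Theorem 5.3** *Let problem (1) have integer data, with $L$ and $\ell$ as in Section 1.1. A deterministic algorithm finds an exact optimal solution, or correctly reports infeasibility or unboundedness, in*
$$\tilde O(n\ell+L)$$
*operations of Section 1.1 on integers of $O(L)$ bits. In particular, $\tilde O(nL)$ operations always suffice. If all entries are bounded in absolute value by $2^\beta$, $\beta\ge1$, then $\tilde O(mn\beta)$ suffice.*

**Proof:** Lemmas 5.1 and 5.2 either produce an optimal solution or show that none exists. In the second case, repeat the computation with $c=0$. This decides feasibility, and so distinguishes an infeasible problem from an unbounded one. The two particular bounds follow from the choices of $\ell$ in Section 1.1. The value of $L$ can itself be computed in $O(L)$ operations.

The codes and the integers in Lemma 2.2 have $\tilde O(mn)$ bits. All other integers, including the numerators and denominators of the output, have $\tilde O(\ell)$ bits. Since $mn,\ell\le L$, each can be stored as $\tilde O(1)$ digits in base $2^L$, one per register. The classical multiple precision algorithms [13, Section 4.3.1] replace each operation by $\tilde O(1)$ operations on integers of $O(L)$ bits. ∎

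With fast integer arithmetic, the theorem gives $\tilde O(nL^2)$ bit operations, compared with the $O(n^3L^2)$ stated in [9]. We do not claim that this is the best bound in the bit model.

**A lower bound:** For entries of $O(\log n)$ bits and $n\ge2m$, the count $\tilde O(mn)$ is optimal among deterministic algorithms up to logarithmic factors. Let the first $m$ columns of $A$ be the differences of cyclically consecutive unit vectors, let the other columns be zero, and take $b=e$, $c=0$. The columns generate the hyperplane $e'z=0$ as a cone, so the problem is infeasible. Changing any one entry of a zero column to 1 makes it feasible. A correct algorithm must therefore read all of these $m(n-m)$ entries.

## 6 Conclusion

Three savings combine in Theorem 5.3. The centering iteration reduces a long step to $\tilde O(n)$ vector operations. The recursion reduces the average precision needed for a step to a polylogarithmic number of bits. The codes then perform a low precision vector operation at cost $\tilde O(1)$ and a product of thin matrices at cost $\tilde O(n)$.

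We have not tried to minimize the logarithmic factors, and the circuit simulation makes the method unsuitable for practical use in its present form.

The count is nearly linear in the input length when $L=\Theta(mn\beta)$ and no entry has more than $\beta$ bits. A factor of up to $n$ remains when a few long entries make $\ell$ comparable to $L$. We do not know whether it can be removed.
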